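\documentclass[a4paper,10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.4in,right=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\xx}{\mathbf{X}}
\newcommand{\set}{\mathbb{X}}
\newcommand{\loi}{\mathbf{P}_{\mathbf{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{defi}{Definition}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title{A direct proof of the convex order between two estimators\\ of a probability of failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns two random variables used to estimate a probability of failure from a small number of computer experiments. The first is the measure of the excursion set of a random process. The second is a surrogate built from the pointwise excursion probabilities. Bernard and Leduc proved that the first is smaller than the second in the convex order. We give a self-contained proof made of two elementary inequalities. It treats an arbitrary convex function directly, so that it needs neither a characterization of the convex order nor a passage to the limit.
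\end{abstract}

\section{Introduction}

The performance of an industrial product is often described by an expensive computer code $g:\set\to\mathbb{R}$, whose input $\xx$ is random with a known law $\loi$. The product fails when the output exceeds a threshold $T$, and the quantity of interest is
\begin{align*}
p=\Prob\big(g(\xx)>T\big).
\end{align*}
When only $n$ runs of the code are affordable, one can model $g$ by a random process and condition on the results. The probability of failure then becomes a random variable $S_n$ (see \cite{ABM}), whose law is hard to compute. A surrogate $R_n$, which is much easier to handle, was introduced in \cite{Oger}. The main result of Bernard and Leduc \cite[Proposition 4.1]{BL} is that, for every convex function $\varphi$,
\begin{align}\label{main}
\E[\varphi(S_n)]\leq\E[\varphi(R_n)].
\end{align}
(Their Inequality (1) is printed with the two sides exchanged; (\ref{main}) is the statement that they prove.) Their proof quotes the theorem that comonotonic finite sums are the largest in the convex order. It then passes from sums to integrals with the law of large numbers and a second quoted theorem, on limits in the convex order.

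\medskip

Shorter proofs can be extracted from the literature. The comonotonic bound goes back at least to \cite{MN}, and a version for integrals is given in \cite{GDS}. It has been proved with stop-loss transforms \cite{Dhaene,Kaas}, with majorization \cite{Cheung} and with distortion risk measures \cite{YZ}; see also \cite{EW,CW}. Closest to the present setting is Lorentz's condition on the cross sections of a plane set \cite{Lorentz}, extended to more general measure spaces in \cite{BKS}. Its necessity, combined with the majorization theorem of Hardy, Littlewood and P\'olya \cite{HLP}, leads to (\ref{main}). These arguments have two stages: one checks a family of auxiliary inequalities, and then one invokes a theorem saying that this family implies the convex order.

\medskip

Our proof needs no such theorem. We multiply the indicator of failure at a point by the slope $\varphi'(S_n)$, bound the expectation in one line, and conclude with the tangent to $\varphi$. Both ingredients are classical. The one-line bound is the argument of the Neyman--Pearson lemma \cite{NP}, and is a special case of the Hardy--Littlewood rearrangement inequality \cite[Chapter X]{HLP}. The use of the tangent comes from the standard proof of the majorization theorem (see \cite{Fuchs}); it also appears in \cite[Section 6.2]{Pages}, where integrals of a process are compared in the convex order. The contribution of this note is only to join the two directly. We have not found this shortcut in the literature.

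\medskip

In Section \ref{S2}, we define the two estimators. In Section \ref{S3}, we state the inequality and compare the proof with the shortest earlier ones. Section \ref{S4} concludes, and the proof is given in Section \ref{S5}.

\section{Two estimators}\label{S2}

\subsection{The Bayesian estimator}

Let $(\set,\loi)$ be any probability space, and let $\xi_n$ be a real random process indexed by $\set$. In applications, $\xi_n$ is the Kriging model of $g$ given $n$ observations. We only assume that $(\omega,\x)\mapsto\xi_n(\x)(\omega)$ is jointly measurable, as is implicit in \cite{BL}. The first estimator is
\begin{align}\label{Sn}
S_n=\int_\set\ind_{\xi_n(\x)>T}\,\loi(d\x).
\end{align}

\subsection{The alternative estimator}

Set $p_n(\x)=\Prob(\xi_n(\x)>T)$, and let $U$ be uniform on $[0,1]$. The second estimator is
\begin{align}\label{Rn}
R_n=\int_\set\ind_{p_n(\x)>U}\,\loi(d\x).
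\end{align}
Both estimators take values in $[0,1]$. For each $\x$, the indicators in (\ref{Sn}) and (\ref{Rn}) have the same mean $p_n(\x)$.

\section{The convex order inequality}\label{S3}

\subsection{Statement}

\begin{defi}
For bounded random variables $X$ and $Y$, we write $X\leq_{cx}Y$ when $\E[\varphi(X)]\leq\E[\varphi(Y)]$ for every convex function $\varphi:\mathbb{R}\to\mathbb{R}$.
\end{defi}

\begin{pro}[Bernard and Leduc \cite{BL}]\label{prop}
The estimators (\ref{Sn}) and (\ref{Rn}) satisfy
\begin{align*}
S_n\leq_{cx}R_n.
\end{align*}
\end{pro}

\noindent
The process need not be Gaussian, and $\varphi$ need not be smooth or monotone. The laws of $\xx$, $p_n(\xx)$ and $S_n$ may all have atoms.

\subsection{Comparison with earlier proofs}

The shortest earlier proofs that we know, when specialized to Proposition \ref{prop}, run as follows.

\begin{itemize}
\item \emph{Stop-loss transforms.} One shows that $\E[(S_n-t)_+]\leq\E[(R_n-t)_+]$ for every $t$, where $y_+=\max(y,0)$, and that the means are equal. One then represents $\varphi$ as an affine function plus a mixture of the functions $(\cdot-t)_+$, or approximates it by finite mixtures (see \cite[Theorem 3.A.1]{SS}).

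\item \emph{Majorization.} One shows that $\E[S_n\ind_B]\leq\int_\set\min(p_n,\Prob(B))\,d\loi$ for every event $B$. One identifies the resulting bound as an inequality between partial integrals of the two quantile functions, and checks that the means are equal. One then applies the majorization theorem (see \cite[Theorem 3.A.5]{SS}), whose usual proof combines the tangent inequality with an integration by parts.
\end{itemize}

In both cases, the slope of $\varphi$ is cut into step functions, each step is treated separately, and the steps are added up again. But the bound needed for one step holds, with a one-line proof, for the whole slope: this is Inequality (\ref{key}) below. The decomposition can therefore be dropped, together with the theorem that justifies it and the separate comparison of the means.

\section{Conclusion and perspectives}\label{S4}

The convex order between $S_n$ and $R_n$ follows from Fubini's theorem, the inequality $y\ind_A\leq y_+$, and the fact that a convex function lies above its tangents. The argument uses no structure on $\set$. It therefore applies unchanged to a code with several outputs, as in the industrial case of \cite{BL}: it suffices to take $\xi_n(\x)=\max_j(\xi_{n,j}(\x)-T_j)$ and $T=0$, where $\xi_{n,j}$ models the $j$-th output and $T_j$ is its threshold.

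\section{Proof of Proposition \ref{prop}}\label{S5}

Let $\varphi:\mathbb{R}\to\mathbb{R}$ be convex and let $\varphi'$ be its right derivative. Since $\varphi'$ is finite and nondecreasing, all the random variables below are bounded.

We first simulate $S_n$ from $U$ by inversion. The function
\begin{align*}
q(u)=\min\{t\in[0,1]:\Prob(S_n>t)\leq u\},\quad u\in[0,1],
\end{align*}
is nonincreasing. For $t\in[0,1]$, we have $q(u)>t$ if and only if $u<\Prob(S_n>t)$, so $S^*=q(U)$ has the same law as $S_n$.

\medskip

$\rhd$ \textit{Inequality at one point.} Fix $\x\in\set$ and set $c=\varphi'\big(q(p_n(\x))\big)$. Since $\varphi'\circ q$ is nonincreasing, $\varphi'(S^*)-c$ is nonnegative when $p_n(\x)>U$ and nonpositive otherwise. Hence
\begin{align}\label{key}
\E\big[(\varphi'(S_n)-c)\,\ind_{\xi_n(\x)>T}\big]
\leq\E\big[(\varphi'(S_n)-c)_+\big]
&=\E\big[(\varphi'(S^*)-c)_+\big]\nonumber\\
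&=\E\big[(\varphi'(S^*)-c)\,\ind_{p_n(\x)>U}\big].
\end{align}
Both indicators have mean $p_n(\x)$, so $c$ cancels from the two ends of (\ref{key}). Integrating with respect to $\loi$, we get by Fubini's theorem
\begin{align*}
\E[\varphi'(S_n)S_n]\leq\E[\varphi'(S^*)R_n].
\end{align*}

$\rhd$ \textit{Tangent at $S^*$.} By convexity, $\varphi(R_n)\geq\varphi(S^*)+\varphi'(S^*)(R_n-S^*)$. We take expectations and use again that $S^*$ has the law of $S_n$:
\begin{align*}
\E[\varphi(R_n)]-\E[\varphi(S_n)]\geq\E[\varphi'(S^*)R_n]-\E[\varphi'(S_n)S_n]\geq0.
\end{align*}
This proves that $S_n\leq_{cx}R_n$.\qed

\end{document}
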